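\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bx}{\vec x}
\newcommand{\bu}{\vec u}
\newcommand{\bv}{\vec v}
\newcommand{\bw}{\vec w}
\newcommand{\bg}{\vec g}
\newcommand{\bh}{\vec h}
\newcommand{\ba}{\vec a}
\newcommand{\bc}{\vec c}
\newcommand{\ux}{\bar{\vec x}}
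\newcommand{\wstar}{\vec w^{\ast}}
\newcommand{\what}{\widehat{\vec w}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{A Simple Proof that Halfspaces Are Learnable\\ with Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the PAC learning of halfspaces with Tsybakov noise. Diakonikolas, Kontonis, Tzamos, and Zarifis proved that this problem can be solved in quasi-polynomial time when the two-dimensional projections of the examples are well-behaved.

We give a short, elementary proof of their theorem. The proof yields the polynomial running time $(d/\eps)^{O(1/\alpha)}$ for every noise exponent $\alpha$, and it needs no tail bound beyond isotropy.

The earlier proofs for general $\alpha$ search for a certificate that a given candidate is wrong. We avoid this search by comparing two candidates. An explicit reweighting of their disagreement region gives them scores that sum to zero, while the target has a positive expected score in the place of either. Online gradient ascent can therefore rule out one of any two separated convex sets of candidates, and this determines the target one coordinate at a time.
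\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An origin-centered halfspace is a classifier $h_{\bw}(\bx)=\sign(\dotp{\bw}{\bx})$ on $\R^d$, where $\sign(0)=1$. Linear programming learns such a classifier from clean labels. With noisy labels, the complexity depends on the noise model. We consider the model of Mammen and Tsybakov~\cite{MT99,Tsy04}, in which labels may be almost uninformative, but only on a set of small probability.

\begin{definition}[Tsybakov Noise]\label{def:noise}
Let $0<\alpha<1$ and $A>0$. A distribution $\D$ on $\R^d\times\{\pm1\}$ with marginal $\D_{\bx}$ has \emph{$(\alpha,A)$-Tsybakov noise} with respect to the target $f=h_{\wstar}$, $\wstar\neq\vec 0$, if the flip probability $\eta(\bx)=\pr[y\neq f(\bx)\mid\bx]$ satisfies
\[
\pr_{\bx\sim\D_{\bx}}[\eta(\bx)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all }0<t\le 1/2 .
\]
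The learner sees independent examples from $\D$ and must find $h$ with $\pr[h(\bx)\neq f(\bx)]\le\eps$.
\end{definition}

The first algorithm to improve on agnostic learning in this model is due to Diakonikolas, Kontonis, Tzamos, and Zarifis~\cite{DKTZ20}. The purpose of this paper is to give a simpler proof of their main theorem.

\subsection{Our Contributions}

We work with the same marginals as~\cite{DKTZ20}.

\begin{definition}[Bounded Distributions]\label{def:bounded}
Let $\D_{\bx}$ be isotropic, meaning that $\E[\bx]=\vec 0$ and $\E[\bx\bx^T]=\vec I$. It is \emph{$(L,R,U,B,\beta)$-bounded} if the projection $\bx_V$ onto each two-dimensional subspace $V$ has a density, and
\begin{enumerate}
\item[(i)] this density is at least $L$ on the disc of radius $R$ about the origin;
\item[(ii)] this density is at most $U$ everywhere;
\item[(iii)] $\pr[\|\bx_V\|_2\ge t]\le Be^{-\beta t}$ for all $t>0$.
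\end{enumerate}
It is \emph{well-behaved} if the five parameters are positive universal constants.
\end{definition}

For example, isotropic log-concave distributions are well-behaved~\cite{LV07}.

\begin{theorem}[Main Result]\label{thm:informal}
Under a well-behaved marginal and $(\alpha,A)$-Tsybakov noise, a halfspace that is $\eps$-close to the target can be found, with high probability, using $(dA/\eps)^{O(1/\alpha)}$ examples and time.
\end{theorem}

For constant $A$, the bound in~\cite[Theorem~1.3]{DKTZ20} is $d^{O(\log^2(1/\eps)/\alpha^2)}$. Theorem~\ref{thm:main} states our result for general parameters and does not use~(iii). Corollary~\ref{cor:source} deduces the detailed form of their main theorem~\cite[Theorem~4.2]{DKTZ20}, with its dependence on every parameter. The only outside results in these proofs are the Markov and Azuma--Hoeffding inequalities.

As an intermediate step, \cite[Theorem~4.1]{DKTZ20} estimates the direction of $\wstar$ without assuming~(ii). Our proof does not pass through that statement. For completeness, Appendix~\ref{app:angle} obtains such an estimate in polynomial time from the same idea.

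\subsection{Overview of Techniques}

Our starting point is an observation of~\cite{DKTZ20}: since $\eta\le1/2$, every weight $F\ge0$ satisfies $\E[F(\bx)y\dotp{\wstar}{\bx}]\ge0$. A weight with $\E[F(\bx)y\dotp{\bu}{\bx}]<0$ thus certifies that $\bu$ is wrong, and it supplies a direction in which to move $\bu$. The hard part of the earlier proofs is to find such a weight for a prescribed $\bu$.

It is much easier to find a useful weight for \emph{one of two} candidates $\bu,\bv$. On the region where they disagree, give $\bu$ the weight $|\dotp{\bv}{\bx}|$ and give $\bv$ the weight $|\dotp{\bu}{\bx}|$. Their weighted margins cancel on every example, whatever its label, because
\[
|b|\,a+|a|\,b=0\qquad\text{whenever } ab<0 .
\]
On the other hand, if $\bu$ and $\bv$ are far from each other, then this region has noticeable mass. In that case the expected margin of $\wstar$ is noticeably positive under \emph{both} weights.

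Now confine $\bu$ and $\bv$ to two separated convex sets, and let each run online gradient ascent on its own weighted margin. A player whose set contains $\wstar$ scores almost as well as $\wstar$ would, so its total is positive and its opponent's is negative. Hence a set that fails to win does not contain $\wstar$. To find the $i$-th coordinate of $\wstar$, we scale $\wstar$ to lie on the surface of the cube $[-1,1]^d$, slice the $2d$ faces along coordinate $i$, and let the slices play each other.

\subsection{Related Work}

The proof in~\cite{DKTZ20} constructs a certificate from Chebyshev polynomials, estimates a matrix of high moments, and solves a semidefinite program. It then passes the certificates to online gradient descent. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis~\cite{DKKTZ20} keep this last reduction and find certificates in polynomial time, using a perspective projection, a warm start, and an iterative win-win argument. They were the first to obtain the bound $(d/\eps)^{O(1/\alpha)}$. Their theorem assumes subexponential tails and density bounds on three-dimensional projections. For log-concave marginals they also obtain $\poly(d)\,(A/\eps)^{O(1/\alpha^2)}$, which we do not recover.

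Gradient methods with good label complexity are known for $\alpha>1/2$~\cite{ZL21} and for $\alpha>1/3$~\cite{LZ24}, but they do not cover all exponents. The optimal sample complexity, ignoring computation, is determined in~\cite{HWX26}. We have not tried to optimize our exponents.

Several of our ingredients are borrowed. The regret calculation is Zinkevich's~\cite{Zin03}, and its use with weights that depend on the current iterate follows~\cite{ZSA20,DKTZ20,CKMY20}. The closest idea to our comparison is the distillation procedure of Chen, Koehler, Moitra, and Yau~\cite{CKMY20} for Massart noise. It improves a halfspace on the region where it disagrees with a more accurate teacher. In our setting neither player needs to be accurate. Estimation by pairwise tests goes back to Le Cam and Birg\'e~\cite{LeC73,Bir06}, and we take the language of matches and tournaments from~\cite{LM16}. To our knowledge, the zero-sum reweighting and the resulting test between convex sets are new.

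\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$ and $\ux=\bx/\|\bx\|_2$; note that $\bx\ne\vec 0$ almost surely. Let $\Sigma=\{\bu:\|\bu\|_\infty=1\}$, and scale the target so that $\wstar\in\Sigma$. Every $\bu\in\Sigma$ has $1\le\|\bu\|_2\le\sqrt d$. A \emph{box} is a nonempty product of closed intervals. The Euclidean projection $\Pi_P$ onto a box $P$ clips each coordinate to its interval.

Throughout, $d\ge2$, $0<\eps<1$, and $0<\delta\le1/2$. As in~\cite{DKTZ20}, the algorithm knows the parameters of the model. Running time counts arithmetic operations. Condition~(i) forces $\pi LR^2\le1$. Isotropy gives $\pr[\|\bx_V\|_2\le2]\ge1/2$ and so $U\ge1/(8\pi)$. We may therefore assume $U\ge1$, at the cost of a constant factor in $U$.

Taking $t=1/2$ in Definition~\ref{def:noise} shows that $A\ge2^{\alpha/(1-\alpha)}\ge1$. Hence $t=(p/A)^{(1-\alpha)/\alpha}$ is at most $1/2$ for every $p\in(0,1]$, and the definition gives
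\begin{equation}\label{eq:noise}
\pr\big[1-2\eta(\bx)\le(p/A)^{(1-\alpha)/\alpha}\big]\le p .
\end{equation}
Letting $p\to0$, we see that almost surely
\begin{equation}\label{eq:positive}
\E[\,y\dotp{\wstar}{\ux}\mid\bx\,]=(1-2\eta(\bx))\,|\dotp{\wstar}{\ux}|\ge0 .
\end{equation}

We use the marginal only through the following two estimates.

\begin{fact}[Wedges and Slabs]\label{fact:geometry}
Let $\D_{\bx}$ be isotropic and satisfy (i) and (ii). For all $\bu,\bv\in\Sigma$ and $\tau>0$,
\[
\text{\rm(a)}\ \ \pr[\dotp{\bu}{\bx}\dotp{\bv}{\bx}<0]\ge\frac{LR^2}{2\sqrt d}\,\|\bu-\bv\|_\infty,
\qquad
\text{\rm(b)}\ \ \pr[|\dotp{\bv}{\ux}|\le\tau]\le4\sqrt{Ud\tau}.
\]
\end{fact}

\begin{proof}
(a) Let $\theta$ be the angle between $\bu$ and $\bv$. In a plane containing both, the event meets the disc of radius $R$ in two sectors of total area $\theta R^2$. So its probability is at least $LR^2\theta$. Since $\bu=\bar{\bu}/\|\bar{\bu}\|_\infty$ and $\bv=\bar{\bv}/\|\bar{\bv}\|_\infty$, the triangle inequality gives $\|\bu-\bv\|_\infty\le2\|\bar{\bu}-\bar{\bv}\|_\infty/\|\bar{\bu}\|_\infty\le2\sqrt d\,\theta$.

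(b) By Markov's inequality, $\pr[\|\bx\|_2>r]\le d/r^2$. If $\|\bx\|_2\le r$ and $|\dotp{\bv}{\ux}|\le\tau$, then the projection of $\bx$ onto a fixed plane containing $\bv$ lies in a fixed $2\tau r\times2r$ rectangle. The probability is thus at most $d/r^2+4U\tau r^2$. Take $r^4=d/(4U\tau)$.
\end{proof}

\section{Comparing Two Candidates}\label{sec:compare}

In this section, $\D$ has $(\alpha,A)$-Tsybakov noise, and $\D_{\bx}$ is isotropic and satisfies (i) and (ii). On an example $(\bx,y)$, the update direction for a candidate $\bu$ facing an opponent $\bv$ is
\[
\bg_{\bu,\bv}(\bx,y)=\1\{\dotp{\bu}{\bx}\dotp{\bv}{\bx}<0\}\;|\dotp{\bv}{\ux}|\;y\,\ux .
\]

\begin{fact}[Zero Sum]\label{fact:zero}
For all $\bu,\bv,\bx,y$, we have $\dotp{\bg_{\bu,\bv}(\bx,y)}{\bu}+\dotp{\bg_{\bv,\bu}(\bx,y)}{\bv}=0$.
\end{fact}

\begin{proof}
With $a=\dotp{\bu}{\ux}$ and $b=\dotp{\bv}{\ux}$, the sum is $\1\{ab<0\}\,y\,(|b|a+|a|b)=0$.
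\end{proof}

\subsection{The Target Has a Positive Score}

For a separation $\rho\in(0,1]$, set
\begin{equation}\label{eq:gamma}
p=\frac{LR^2\rho}{8\sqrt d},\qquad \tau=\frac{p^2}{16Ud},\qquad \gamma=p\,\tau^2\,(p/A)^{(1-\alpha)/\alpha}.
\end{equation}

\begin{lemma}\label{lem:signal}
If $\bu,\bv\in\Sigma$ and $\|\bu-\bv\|_\infty\ge\rho$, then $\E[\dotp{\bg_{\bu,\bv}(\bx,y)}{\wstar}]\ge\gamma$.
\end{lemma}

\begin{proof}
By~\eqref{eq:positive}, the expectation equals
\[
\E\Big[\1\{\dotp{\bu}{\bx}\dotp{\bv}{\bx}<0\}\cdot|\dotp{\bv}{\ux}|\cdot|\dotp{\wstar}{\ux}|\cdot(1-2\eta(\bx))\Big],
\]
and all four factors are nonnegative. By Fact~\ref{fact:geometry}(a), the first equals $1$ with probability at least $4p$. By Fact~\ref{fact:geometry}(b), each of the next two exceeds $\tau$ except with probability at most $p$. By~\eqref{eq:noise}, the last exceeds $(p/A)^{(1-\alpha)/\alpha}$ except with probability at most $p$. All four events hold together with probability at least $p$.
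\end{proof}

\subsection{A Match Between Two Boxes}

A \emph{match} between boxes $P,Q\subseteq\Sigma$ is played on independent examples $(\bx^{(n)},y^{(n)})$, $n\in[N]$, with step size $\lambda=2/\sqrt N$. Start from any fixed $\bu^{(1)}\in P$ and $\bv^{(1)}\in Q$. In round $n$, set
\begin{align*}
\bg^{(n)}&=\bg_{\bu^{(n)},\bv^{(n)}}(\bx^{(n)},y^{(n)}), & \bu^{(n+1)}&=\Pi_P\big(\bu^{(n)}+\lambda\bg^{(n)}\big),\\
\tilde{\bg}^{(n)}&=\bg_{\bv^{(n)},\bu^{(n)}}(\bx^{(n)},y^{(n)}), & \bv^{(n+1)}&=\Pi_Q\big(\bv^{(n)}+\lambda\tilde{\bg}^{(n)}\big).
\end{align*}
The score of $P$ is $\sum_n\dotp{\bg^{(n)}}{\bu^{(n)}}$, and that of $Q$ is $\sum_n\dotp{\tilde{\bg}^{(n)}}{\bv^{(n)}}$. A box \emph{wins} if its score is positive. By Fact~\ref{fact:zero}, at most one of the two wins. A match takes time $O(dN)$.

\begin{lemma}[The Correct Box Wins]\label{lem:match}
Suppose that $\wstar\in P$, and that $\|\bu-\bv\|_\infty\ge\rho$ for all $\bu\in P$ and $\bv\in Q$. If $N\ge16d^2/\gamma^2$, then $P$ wins with probability at least $1-\exp(-N\gamma^2/(8d^2))$.
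\end{lemma}

\begin{proof}
Projection onto $P$ does not increase the distance to $\wstar$, and $\|\bg^{(n)}\|_2^2\le d$. Therefore
\[
\|\bu^{(n+1)}-\wstar\|_2^2\le\|\bu^{(n)}-\wstar\|_2^2+2\lambda\dotp{\bg^{(n)}}{\bu^{(n)}-\wstar}+\lambda^2d .
\]
Summing over $n$ and using $\|\bu^{(1)}-\wstar\|_2^2\le4d$, we get
\begin{equation}\label{eq:regret}
\sum_{n=1}^N\dotp{\bg^{(n)}}{\bu^{(n)}}\ \ge\ \sum_{n=1}^N\dotp{\bg^{(n)}}{\wstar}-2d\sqrt N .
\end{equation}
Each $X_n=\dotp{\bg^{(n)}}{\wstar}$ lies in $[-d,d]$. The first $n-1$ examples determine $\bu^{(n)}$ and $\bv^{(n)}$, so by Lemma~\ref{lem:signal} the mean of $X_n$ given those examples is at least $\gamma$. For such variables, the Azuma--Hoeffding inequality states that $\pr[\sum_nX_n\le N\gamma-s]\le\exp(-s^2/(2Nd^2))$ for all $s>0$. Take $s=N\gamma/2$. With the claimed probability, the right side of~\eqref{eq:regret} exceeds $N\gamma/2-2d\sqrt N\ge0$.
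\end{proof}

\section{Learning the Halfspace via a Tournament}

We now state and prove the main result for general parameters.

\begin{theorem}[PAC Learning]\label{thm:main}
Let $\D$ have $(\alpha,A)$-Tsybakov noise with respect to a halfspace $f$. Let $\D_{\bx}$ be isotropic and satisfy (i) and (ii) of Definition~\ref{def:bounded}. Algorithm~\ref{alg:main} uses
\[
N=\Big(\frac{d\,UA}{\eps LR^2}\Big)^{O(1/\alpha)}\log(1/\delta)
\]
examples and $\poly(N,d)$ time. With probability at least $1-\delta$, its output satisfies $\pr[h_{\what}(\bx)\ne f(\bx)]\le\eps$.
\end{theorem}

\begin{algorithm}[H]
\caption{A Tournament for Each Coordinate}\label{alg:main}
\begin{algorithmic}[1]
\State Set $m=\lceil32Ud^{3/2}/\eps^2\rceil$ and $\rho=1/m$, and define $\gamma$ by~\eqref{eq:gamma}.
\State Draw $N=\lceil16d^2\gamma^{-2}\ln(4d^2m/\delta)\rceil$ examples, to be used in every match.
\For{$i=1,\dots,d$}
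\State For each integer $-m<\ell\le m$, let the boxes of \emph{level} $\ell$ be the nonempty sets
\Statex \hfil$\{\bu\in[-1,1]^d:\ \bu_j=s,\ (\ell-1)\rho\le\bu_i\le\ell\rho\}$,\quad $j\in[d]$, $s\in\{\pm1\}$.
\State Play a match between every two boxes whose levels differ by at least $2$.
\State Set $\what_i=\ell\rho$, where $\ell$ is the level of any box that won all its matches ($0$ if none did).
\EndFor
\State \Return $\what$
\end{algorithmic}
\end{algorithm}

\begin{proof}
For each $i$ there are at most $4dm$ boxes, and their union is $\Sigma$. Fix one of them, $P_i$, that contains $\wstar$. Opponents in a match are $\rho$-separated in coordinate $i$. By Lemma~\ref{lem:match} and a union bound over at most $4d^2m$ matches, every $P_i$ wins all its matches with probability at least $1-\delta$. Assume that this happens.

A box that won all its matches cannot have played $P_i$, so its level is within $1$ of the level of $P_i$. Hence $|\what_i-\wstar_i|\le2\rho$ for every $i$. If $h_{\what}(\bx)\neq f(\bx)$, then
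\[
|\dotp{\wstar}{\ux}|\le|\dotp{\wstar-\what}{\ux}|\le2\rho\sqrt d .
\]
By Fact~\ref{fact:geometry}(b), this event has probability at most $4\sqrt{2Ud^{3/2}\rho}\le\eps$.

The bound on $N$ follows from~\eqref{eq:gamma}. There are $O(d^3m^2)$ matches and $m\le1/\gamma\le N$, so the running time is $O(d^4m^2N)=\poly(N,d)$.
\end{proof}

This proves Theorem~\ref{thm:informal}. It remains to check that our bound implies that of~\cite{DKTZ20} when the parameters are not constants.

\begin{corollary}[Theorem~4.2 of~\cite{DKTZ20}]\label{cor:source}
If $\D_{\bx}$ is $(L,R,U,B,\beta)$-bounded, then Theorem~\ref{thm:main} holds with $N=d^{O(k)}\log(1/\delta)$, where $k=\frac{1}{\alpha^2R\beta}\ln^2Z$ and $Z=\frac{BUA}{\eps LR\beta}$.
\end{corollary}

\begin{proof}
Condition (iii) gives $B\ge1$ and $2=\E\|\bx_V\|_2^2\le2B/\beta^2$. Together with $L\le U$, this yields $Z^2\ge BUA/(\eps LR^2)\ge\pi$. Hence $N\le(dZ^2)^{O(1/\alpha)}\log(1/\delta)=d^{O((\ln Z)/\alpha)}\log(1/\delta)$. By (i) and (iii), $LR^2\le\pr[\|\bx_V\|_2\ge R/2]\le Be^{-\beta R/2}$. Thus $R\beta\le4\ln Z$, and so $(\ln Z)/\alpha\le4k$.
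\end{proof}

\begin{thebibliography}{DKKTZ20}
\small

\bibitem[Bir06]{Bir06}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42(3), 2006.

\bibitem[CKMY20]{CKMY20}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

\bibitem[Coh97]{Coh97}
E.~Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In \emph{FOCS}, 1997.

\bibitem[DKKTZ20]{DKKTZ20}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705, 2020.

\bibitem[DKTZ20]{DKTZ20}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467, 2020.

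\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[HWX26]{HWX26}
S.~Hanneke, H.~Wang, and M.~Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

\bibitem[LeC73]{LeC73}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1(1), 1973.

\bibitem[LM16]{LM16}
G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. arXiv:1608.00757, 2016.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[LZ24]{LZ24}
Y.~Li and C.~Zhang. Efficient active learning halfspaces with Tsybakov noise: A non-convex optimization approach. In \emph{AISTATS}, 2024. arXiv:2310.15411.

\bibitem[MT99]{MT99}
E.~Mammen and A.~B. Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 27(6), 1999.

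\bibitem[Tsy04]{Tsy04}
A.~B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.}, 32(1), 2004.

\bibitem[Zin03]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\bibitem[ZL21]{ZL21}
C.~Zhang and Y.~Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In \emph{COLT}, 2021. arXiv:2102.05312.

\bibitem[ZSA20]{ZSA20}
C.~Zhang, J.~Shen, and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Parameter Estimation Without Anti-Concentration}\label{app:angle}

This appendix is not used in the proof of the main theorem. Without (ii), the mass of a disagreement region might lie very close to the target hyperplane, and the proof of Lemma~\ref{lem:signal} breaks down. We therefore compare $d$ pairs of candidates at once, placed around the center of an ellipsoid that contains $\wstar$. Cutting-plane methods were applied to noisy halfspaces in~\cite{Coh97,CKMY20}. Since (i) is preserved when $L$ or $R$ decreases, we take $L,R\le1$.

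\begin{theorem}[Parameter Estimation]\label{thm:angle}
Let $\D$ have $(\alpha,A)$-Tsybakov noise, and let $\D_{\bx}$ be isotropic and satisfy (i). Using $(dA/(\eps LR))^{O(1/\alpha^2)}\log(1/\delta)$ examples and time, one can find a vector whose angle with $\wstar$ is at most $\eps$, with probability at least $1-\delta$.
\end{theorem}

We need the standard shallow-cut step of the ellipsoid method.

\begin{fact}[{\cite[Section~3.3]{GLS88}}]\label{fact:cut}
Given an ellipsoid $\mathcal E=\{\bc+\vec M\vec z:\|\vec z\|_2\le1\}$ and $\ba\ne\vec 0$, one can compute in $\poly(d)$ operations an ellipsoid of volume at most $e^{-1/(20d)}\mathrm{vol}(\mathcal E)$ that contains
$\{\bw\in\mathcal E:\dotp{\ba}{\bw-\bc}\ge-\|\vec M^T\ba\|_2/(2d)\}$.
\end{fact}

We call this step \emph{cutting with $\ba$}.

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
Here we scale $\wstar$ so that $\|\wstar\|_2=1$. Suppose that a set $S$ has probability at least $3q$ and that $|\dotp{\wstar}{\bx}|\ge q$ on $S$. Discard the event in~\eqref{eq:noise} with $p=q$ and the event $\|\bx\|_2>d/q$, each of probability at most $q$. This gives
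\begin{equation}\label{eq:phi}
\E\big[\1_S(\bx)\,(1-2\eta(\bx))\,|\dotp{\wstar}{\ux}|\big]\ge\phi(q):=(q^3/d)\,(q/A)^{(1-\alpha)/\alpha}.
\end{equation}
By (i), the set $\{|\dotp{\wstar}{\bx}|\ge R/2\}$ has probability at least $LR^2/2$. Hence $\dotp{\E[y\ux]}{\wstar}\ge\phi(LR^2/6)$. Replace $\eps$ by $\min\{\eps,\phi(LR^2/6)/2\}$, and set
\[
\sigma=\frac{\eps R}{128d^2},\qquad q=\frac{LR\sigma}{3},\qquad\zeta=\frac{\phi(q)}{70d^2}\le\eps .
\]
Let $\bh_{\bu,\bv}=\bg_{\bu,\bv}/|\dotp{\bu-\bv}{\ux}|$, taken to be $\vec 0$ unless $\dotp{\bu}{\bx}\dotp{\bv}{\bx}<0$. Then $\|\bh_{\bu,\bv}\|_2\le1$, and Fact~\ref{fact:zero} holds with $\bh$ in place of $\bg$. By~\eqref{eq:positive}, $\dotp{\E[\bh_{\bu,\bv}]}{\wstar}\ge0$.

\paragraph{The algorithm.}
Assume for now that every empirical mean below is within Euclidean distance $\zeta$ of its expectation. Let $\ba_0$ be an empirical mean of $y\ux$, so that $\|\ba_0\|_2\le1$ and $\dotp{\ba_0}{\wstar}\ge\eps$. Start from the ball of radius $2$ about the origin.

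In each iteration, let the current ellipsoid be given by $\bc$ and $\vec M$, and let $\vec m_1,\dots,\vec m_d$ be the columns of $\vec M$. Draw a fresh sample. For each $i\in[d]$, name the two points $\bc\pm\vec m_i/(4d)$ as $\bu^i,\bv^i$ in such a way that the empirical mean $\ba_i$ of $\bh_{\bu^i,\bv^i}$ satisfies $\dotp{\ba_i}{\bu^i}\le0$. Fact~\ref{fact:zero} makes this possible. Then apply the first rule that fits:
\begin{enumerate}
\item If $\|\bc\|_2>2$, cut with $-\bc$.
\item If $\dotp{\ba_0}{\bc}\le0$, cut with $\ba_0$.
\item If $\|\vec M^T\ba_i\|_2\ge8d\zeta$ for some $i\in[d]$, cut with $\ba_i$.
\item Stop and output $\bc$.
\end{enumerate}

\paragraph{Termination.}
Every cut keeps every $\bw$ with $\|\bw-\wstar\|_2\le\zeta$. In rule~1, $\dotp{-\bc}{\bw-\bc}\ge0$ because $\|\bw\|_2\le2$. In rule~2, $\dotp{\ba_0}{\bw-\bc}\ge\eps-\zeta\ge0$. In rule~3, $\dotp{\ba_i}{\bw}\ge-2\zeta\ge-\|\vec M^T\ba_i\|_2/(4d)$, while $\dotp{\ba_i}{\bc}\le\dotp{\ba_i}{\bc-\bu^i}\le\|\vec M^T\ba_i\|_2/(4d)$.

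Comparing volumes, there are at most $20d^2\ln(2/\zeta)$ cuts; we abort if this number is exceeded. By Hoeffding's inequality in each coordinate and a union bound, $\poly(d/\zeta)\log(1/\delta)$ examples make all the empirical means, for both orders of each pair, $\zeta$-accurate with probability at least $1-\delta$. This is within the stated bound.

\paragraph{Correctness.}
When the algorithm stops, $\wstar-\bu^i=\vec M\vec z$ for some $\vec z$ with $\|\vec z\|_2\le2$. Since rule~3 does not apply,
\begin{equation}\label{eq:small}
\dotp{\E[\bh_{\bu^i,\bv^i}]}{\wstar}\le\zeta+\dotp{\ba_i}{\wstar-\bu^i}\le\zeta+16d\zeta\le17d\zeta\qquad\text{for all }i\in[d].
\end{equation}
Let $\theta$ be the angle between $\bc$ and $\wstar$. Since rule~2 does not apply, $\bc\ne\vec 0$ and $\pi-\theta\ge\|\bar{\bc}+\wstar\|_2\ge\dotp{\ba_0}{\bar{\bc}+\wstar}>\eps$. Suppose for a contradiction that $\theta>\eps$. Then $\sin\theta\ge\eps/2$. Write $\wstar=\bar{\bc}\cos\theta+\vec e\sin\theta$ for a unit vector $\vec e\perp\bc$, and let
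\[
S=\{\bx:\ |\dotp{\bar{\bc}}{\bx}|\le\sigma,\ \ R/2\le|\dotp{\vec e}{\bx}|\le3R/4\}.
\]
By (i), $S$ has probability at least $LR\sigma=3q$. Every $\bx\in S$ satisfies $|\dotp{\bc}{\bx}|\le2\sigma$ and $|\dotp{\wstar}{\bx}|\ge\eps R/4-\sigma=(32d^2-1)\sigma\ge q$. As $\wstar$ lies in the ellipsoid,
\[
\sum_{i=1}^d|\dotp{\vec m_i}{\bx}|\ge|\dotp{\wstar-\bc}{\bx}|\ge16d^2\sigma .
\]
So for each $\bx\in S$ there is an $i$ with $|\dotp{\vec m_i}{\bx}|/(4d)\ge4\sigma\ge2|\dotp{\bc}{\bx}|$. For this $i$, the candidates $\bu^i,\bv^i$ disagree on $\bx$, and $|\dotp{\bv^i}{\ux}|\ge|\dotp{\bu^i-\bv^i}{\ux}|/4$. By~\eqref{eq:positive} and~\eqref{eq:phi},
\[
\sum_{i=1}^d\dotp{\E[\bh_{\bu^i,\bv^i}]}{\wstar}\ge\phi(q)/4>17d^2\zeta,
\]
which contradicts~\eqref{eq:small}.
\end{proof}

\end{document}
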